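# The Price of Rank in Non-Adaptive Learning of a Hidden Hypergraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a new lower bound and a new construction for deterministic non-adaptive learning of a hypergraph with $n$ vertices, $s$ edges and rank $r$. Random queries exceed the standard lower bound by a factor $r^{3/2}\log(s/r+1)$. For fixed $r$ and $n$ polynomial in $s$, we prove that the factor $r^{3/2}$ is necessary. This improves the best known constant by a factor of order $r$. For $n\le s^{7/5}$ we construct query sets that replace the logarithm by $2^{o(r)}$. It follows that, for growing rank $r=o(s)$, querying all $r$-sets stops being optimal at $n=(1+o(1))s^{1+1/r}$.

## 1 Introduction

Let $Q(n,s,r)$ be the least number of *edge-detecting queries* that identify, deterministically and in one round, a hidden hypergraph on $[n]$. The hypergraph has at most $s$ edges, each of size at most $r$, and no edge contains another. A query names a set of vertices, and the answer says whether that set includes an edge. The problem models pooled experiments in chemistry and biology. It is the same as learning an $s$-term monotone $r$-DNF from non-adaptive membership queries. Throughout, $2\le r\le s$ and $n\ge s+r$.

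Abasi, Bshouty and Mazzawi [1] gave a polynomial time algorithm with $N(s,r)^{1+o(1)}\log n$ queries for $r\to\infty$, where
$$N(s,r)=\frac{s+r}{\log\binom{s+r}{r}}\binom{s+r}{r}.$$
They compare it with the lower bound $\Omega(N(s,r)\log n)$ of Stinson, Wei and Zhu [19]. They also record that a random set of
$$O\big(r^{3/2}\cdot\log(s/r+1)\cdot N(s,r)\log n\big)\tag{1}$$
queries suffices. We ask which of the two extra factors in (1) an improved algorithm could avoid.

The best known dependence on $r$ in a lower bound comes from Lebedev [15] and D'yachkov et al. [5]. For fixed $r$, when first $n$ and then $s$ tend to infinity,
$$Q(n,s,r)\ge(1-o(1))\,\frac{2e^{r-1}}{(r+1)^{r+1}}\;s^{r+1}\,\frac{\log n}{\log s}.\tag{2}$$
This accounts for a factor $r^{1/2}$. For $n<s^2$, Abdi and Bshouty [2], building on Alon and Asodi [3], proved bounds that lose powers of $\log s$. In the other direction, polynomial codes and finite geometries [14, 16, 18] avoid the logarithm in (1) when $n$ is polynomial in $s$. They pay a factor $r^{(1+o(1))r}$ for this.

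We first prove that for fixed $r$, fixed $\theta>1+1/r$ and $n=\lceil s^\theta\rceil$,
$$Q(n,s,r)\ge(1-o(1))\,(\lceil\theta\rceil-1)\,c_r\,s^{r+1},\qquad c_r=\frac{r^r}{(r-1)^{r-1}}\cdot\frac{e^{r-1}}{(r+1)^{r+1}}.\tag{3}$$
The constant $c_r$ is at least $r$ times the constant in (2). By Stirling's formula, (3) is $\Omega(r^{3/2}N(s,r)\log n)$ with an absolute implied constant. So in this range no algorithm avoids the first factor in (1).

We then give a construction that avoids the second factor at a cost subexponential in $r$. With a short counting argument, it shows that for all $r\le s$ and $n\le s^{7/5}$,
$$Q(n,s,r)=2^{\pm O(\sqrt{r\log r})}\,\min\left\{\binom nr,\ s\binom{s+r}{r}\right\}.\tag{4}$$

This determines when pooling starts to help. For rank one, Erdős, Frankl and Füredi [7] conjectured that individual testing is optimal up to $n\sim s^2$, the point at which affine planes beat it. Huang and Liu [11] and Hu and Zhang [10] recently proved this. In rank $r$ the analogous designs have about $s^{r+1}$ queries, which suggests the threshold $(r!)^{1/r}s^{1+1/r}$. We show that this is wrong for large $r$, and that the threshold is $(1+o(1))s^{1+1/r}$.

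The table lists the bounds divided by $N(s,r)\log n$, for $n=s^\theta$ and $s$ large in terms of $r$ and $\theta$. Constants in the upper bounds may depend on $\theta$.

| Reference | Bound | Range | Factor |
|---|---|---|---|
| [2] | lower | $1+1/r<\theta<2$ | $1/\mathrm{polylog}\,s$ |
| [19] | lower | $\theta\ge2$ | $1$ |
| [5, 15] | lower | $n\to\infty$ first | $r^{1/2}$ |
| Theorem 1 | lower | fixed $\theta>1+1/r$ | $r^{3/2}$ |
| Random queries | upper | all $\theta$ | $r^{3/2}\log s$ |
| [14, 18] | upper | fixed $\theta$ | $r^{(1+o(1))r}$ |
| Theorem 2 | upper | fixed $\theta$ | $2^{O(r)}$ |
| Theorem 2 | upper | $\theta\le7/5$ | $2^{O(\sqrt{r\log r})}$ |

Our lower bound does not cover the order of limits used in (2). Our upper bounds concern the number of queries, and not the time needed to construct or decode them.

Section 2 collects the definitions and the known results that we use. Section 3 proves the lower bound, Section 4 gives the construction, and Section 5 derives (4) and the threshold.

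## 2 Definitions

We write $\log$ for the binary logarithm and $x_+=\max(x,0)$. A set *hits* a family if it meets every member. A *weighted set* $(X,\mu)$ is a finite set with a positive mass $\mu(x)$ on each point. The total mass of $Y\subseteq X$ is $\mu(Y)$.

### 2.1 Cover Free Families

We regard queries as subsets of $[n]$ and call them *blocks*. A family of blocks *$s$-isolates* a set $T$ if, for every $S$ disjoint from $T$ with $|S|\le s$, some block contains $T$ and avoids $S$. It is an $(n,(s,r))$-*cover free family* (CFF) if it $s$-isolates every $r$-set. Let $N(n,(s,r))$ be the least size of such a family. It is known [1, 4, 9] that
$$N(n,(s-1,r))\le Q(n,s,r)\le N(n,(s,r))\le\binom nr.\tag{5}$$

### 2.2 Random Families

Put each point in each block with probability $r/(d+r)$. A union bound over at most $(n+1)^{d+r}$ pairs $(T,S)$ gives the following standard fact.

**Lemma 1.** *On $n$ points there is a family of at most $1+\Phi\cdot(d+r)\ln(n+1)$ blocks that $d$-isolates every set of at most $r$ points, where $\Phi=(d+r)^{d+r}/(d^dr^r)$. Moreover, $\Phi\le(e(d+r)/r)^r$ and $\Phi=O(\sqrt r)\binom{d+r}{r}$.*

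We use Chernoff's bound in the following form. If $Y$ is a sum of independent indicators and $a\ge6\,\mathbf EY$, then $\Pr[Y\ge a]\le2^{-a}$.

### 2.3 Fractional Covers

A *fractional cover* of a hypergraph gives nonnegative weights to the edges so that the edges through each vertex have total weight at least $1$. We need Kahn's form of the Frankl–Rödl–Pippenger theorem [12]; see also [13].

**Lemma 2.** *For every $D$ and $\epsilon>0$ there is $\alpha>0$ such that the following holds. Let a hypergraph with edges of size at most $D$ have a fractional cover of total weight $w$. Suppose that for any two distinct vertices, the edges containing both have total weight at most $\alpha$. Then at most $(1+\epsilon)w$ edges cover all the vertices.*

## 3 The Lower Bound

In this section we prove (3). Given a small family, we look for an $r$-set $T$ and $s$ other points that hit all blocks containing $T$.

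The usual method [2, 3, 6] takes most of these points at random. A block that expects $w$ of them is then missed with probability $e^{-w}$, and the critical blocks have $w\approx r$. We gain a further factor $w$. We sort the blocks into groups, each of which has a common point outside $T$. A few groups are hit by these common points. The random points that those groups would have received are redirected to the missed blocks of the other groups.

The first lemma makes this redirection possible.

**Lemma 3.** *For all $\epsilon\in(0,1)$ and $A,D,K$ there is $\gamma>0$ such that the following holds. Let $\mathcal P$ be an indexed family of nonempty subsets of $(X,\mu)$, called cells. Suppose that every cell has mass at most $A$, every point is in at most $D$ cells, and any two cells intersect in mass at most $\gamma$.*

*Let $\xi_P$, $P\in\mathcal P$, be random bits with $\pi_P:=\Pr[\xi_P=1]\le\mu(P)$. Each bit is a function of some variables from an independent collection. Call two cells related if they are equal or their bits use a common variable, and suppose every cell is related to at most $K$ cells.*

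*Then the smallest set hitting $\{P:\xi_P=1\}$ has expected size at most $(1+\epsilon)\mu(X)+\epsilon|\mathcal P|$.*

*Proof.* Let $\eta=\epsilon/3$. Cells with $\pi_P<\eta$ can be hit one by one at expected cost at most $\eta|\mathcal P|$, so we discard them.

Call a point *tangled* if it lies in two distinct related cells. The tangled points have total mass at most $K\gamma|\mathcal P|$. Let $P^\circ$ be the set of untangled points of $P$. Put $f(x)=0$ if $x$ is tangled, and otherwise put
$$f(x)=\mu(x)\prod_{P\ni x}\frac{\xi_P}{\pi_P}.$$
The factors are independent, so $\mathbf Ef(x)\le\mu(x)$. Also $f(x)\le\eta^{-D}\mu(x)$.

We have $\sum_{x\in P}f(x)=\xi_PY_P$, where
$$Y_P=\frac1{\pi_P}\sum_{x\in P^\circ}\mu(x)\prod_{P'\ni x,\ P'\ne P}\frac{\xi_{P'}}{\pi_{P'}},\qquad \mathbf EY_P=\frac{\mu(P^\circ)}{\pi_P}\ge1-\frac{\mu(P\setminus P^\circ)}{\eta}.$$
The terms of $x$ and $x'$ in $Y_P$ are independent unless $x'$ lies in a cell $P''\ne P$ that is related to a cell $P'\neq P$ containing $x$. For a given $x$, such points $x'\in P$ have total mass at most $DK\gamma$. Hence $\mathrm{Var}\,Y_P\le\eta^{-2D}ADK\gamma$. For small $\gamma$ this gives
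$$\sum_P\mathbf E(1-Y_P)_+\le\left(\frac{DK\gamma}{\eta}+\eta^{-D}\sqrt{ADK\gamma}\right)|\mathcal P|\le\eta|\mathcal P|.$$

Fix an outcome, and form a hypergraph whose vertices are the cells with $\xi_P=1$. Each point $x$ that lies in a cell and has $f(x)>0$ gives the edge $\{P:x\in P\}$, of weight $f(x)$. Each vertex $P$ gives a singleton edge of weight $(1-Y_P)_+$. Equal edges are merged and their weights added.

This is a fractional cover, and each pair of vertices has weight at most $\eta^{-D}\gamma$. For small $\gamma$, Lemma 2 applies. The cells in any one edge have a common point, so a cover by edges gives a hitting set of no larger size. The total expected size is at most $\eta|\mathcal P|+(1+\epsilon)(\mu(X)+\eta|\mathcal P|)$. ∎

**Lemma 4.** *For all $\epsilon\in(0,1)$ and $A,M$ there is $\delta>0$ such that the following holds. Let $W$ be a family of blocks in $(X,\mu)$, each of mass at most $A$, partitioned into groups of at most $M$ blocks. Suppose each $B\in W$ has a nonempty subset $B^*$ with $\mu(B^*\cap B')\le\delta$ for every $B'$ in another group.*

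*Then we can choose at random a set $R\subseteq X$ and a set of dropped groups so that $R$ hits all blocks outside the dropped groups, and*
$$\mathbf E|R|\le(1+\epsilon)\mu(X)+\epsilon|W|,\qquad \mathbf E[\text{number of dropped groups}]\le\sum_{B\in W}\frac{e^{-\mu(B)}}{\mu(B^*)}.$$

*Proof.* Put $D=\lceil4/\epsilon\rceil$, $I=\lceil16D^2A/\epsilon\rceil$ and $\gamma_0=1$. Given $\gamma_i$, put
$$b_i=(1+DA/\gamma_i)^D,\qquad\Lambda_i=2^{b_i},\qquad K_i=(D\Lambda_i)^2+M\Lambda_i.$$
Choose $\gamma_{i+1}<\gamma_i$ small enough for Lemma 3 with the parameters $\epsilon/(4\Lambda_i),A,D,K_i$. Finally put $\delta=\epsilon/(16Db_I)$. Below, $|W|$ is always the original number of blocks.

*Step 1: bounding degrees.* While some point lies in more than $D$ remaining blocks, put it in $R$ and delete those blocks. This uses at most $\epsilon|W|/4$ points. Now every block $B$ satisfies $\sum_{B'\ne B}\mu(B\cap B')\le DA$.

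*Step 2: forming cells.* By averaging, there is $i<I$ such that the pairs with $\gamma_{i+1}<\mu(B\cap B')\le\gamma_i$ have total intersection mass at most $\epsilon|W|/(16D)$. Call these pairs *medium*. Let $H$ be the graph that joins $B$ and $B'$ when $\mu(B\cap B')>\gamma_i$. Its degrees are at most $DA/\gamma_i$, so a ball of radius $D$ has at most $b_i$ blocks.

Call a point *bad* in either of two cases:

- it lies in both blocks of a medium pair;
- it lies in $B^*\cap B'$, where $B$ and $B'$ are in different groups and within distance $D$ in $H$.

The bad points have total mass at most $\epsilon|W|/(8D)$. Replace each bad point by copies of the same mass, one for each block containing it, with each copy lying in its own block only. The masses of blocks do not change, and $\mu(X)$ grows by at most $\epsilon|W|/8$. A hitting set in the new system gives one of no larger size in the old system. We keep the same graph $H$.

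For a nonempty set $J$ of blocks, let $P_J$ be the set of points $x$ such that $J$ is a component of the subgraph of $H$ induced by the blocks containing $x$. The nonempty sets $P_J$ are our cells. Each block $B$ is partitioned by the cells $P_J$ with $B\in J$, and there are at most $\Lambda_i$ of these. Each point is in at most $D$ cells.

Suppose $P_J$ and $P_{J'}$ share a point and $J\neq J'$. Then any $B\in J$ and $B'\in J'$ are neither adjacent nor a medium pair. Hence $\mu(P_J\cap P_{J'})\le\gamma_{i+1}$.

Call $P_J$ *private* if $J$ lies inside one group, and *shared* otherwise. By the definition of bad points, the private cells of $B$ have total mass at least $\mu(B^*)$.

*Step 3: choosing cells.* For a group $G$ let $\Sigma_G=\sum_{B\in G}e^{-\mu(B)}/\mu(B^*)$. Make the following choices independently.

- Mark each cell $P$ with probability $1-e^{-\mu(P)}$.
- For each block, choose one of its private cells as its *spare*, with probability proportional to mass.
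- Keep each group $G$ with probability $1/(1+\Sigma_G)$, and otherwise drop it.

A block $B$ is *missed* if none of its cells is marked. This has probability $e^{-\mu(B)}$. For a shared cell, let $\xi_P=1$ if $P$ is marked. For a private cell of $G$, let $\xi_P=1$ if $G$ is kept and $P$ is either marked or the spare of a missed block. In all other cases let $\xi_P=0$. Then every block of a kept group contains a cell with $\xi_P=1$.

For a shared cell, $\Pr[\xi_P=1]\le\mu(P)$. For a private cell of $G$,
$$\Pr[\xi_P=1]\le\frac1{1+\Sigma_G}\left(\mu(P)+\sum_{B\in G}e^{-\mu(B)}\frac{\mu(P)}{\mu(B^*)}\right)=\mu(P).$$
Two cells $P_J,P_{J'}$ are related only if they are private cells of the same group, or some cell $P_{J''}$ has $J''$ meeting both $J$ and $J'$. So each cell is related to at most $K_i$ cells.

There are at most $\Lambda_i|W|$ cells. By Lemma 3,
$$\mathbf E|R|\le\frac{\epsilon|W|}4+(1+\epsilon)\left(\mu(X)+\frac{\epsilon|W|}8\right)+\frac{\epsilon|W|}4\le(1+\epsilon)\mu(X)+\epsilon|W|.$$
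Finally, each group $G$ is dropped with probability at most $\Sigma_G$. ∎

We now find such groups among the blocks through a random point of an arbitrary family.

**Lemma 5.** *For all $k\ge1$, $A\ge1$ and $\epsilon\in(0,1)$ there is $C$ such that the following holds. Let $\mu$ be uniform on $X$ with total mass $z\ge C$, and let $|X|\ge(Cz)^k$. Let $\mathcal F$ be a family of blocks, each with at least two points and mass at most $A$. Let $\tau(t)$ be the least size of a subset of $X\setminus\{t\}$ that hits all blocks containing $t$. Then, for uniform $t\in X$,*
$$\mathbf E\,\tau(t)\le(1+\epsilon)z+\frac1z\sum_{B\in\mathcal F}\left(\frac{e^{-\mu(B)}}k+\epsilon\right).$$

*Proof.* It suffices to prove this with $(5A+2)\epsilon$ in place of $\epsilon$. Put $M=\lceil1/\epsilon\rceil$ and take $\delta\le1$ from Lemma 4. Put
$$\delta'=\frac{\delta^2}{2A},\qquad\lambda=\frac{4\ln(1/\epsilon)}{\delta'},\qquad L=\left\lceil\frac{2A^2\lambda}{\epsilon\delta'}\right\rceil.$$
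The constant $C$ is chosen last. Each point has mass $\sigma\le1/C$.

Call two blocks, possibly equal, *close* if their intersection has mass at least $\delta'$. Let $B^*$ be the set of points of $B$ that lie in fewer than $L$ blocks close to $B$. Let $\Gamma$ be the graph on $\mathcal F$ that joins distinct $B,B'$ when $\mu(B^*\cap B')>\delta$ or $\mu(B\cap B'^*)>\delta$.

*The degrees of $\Gamma$ are bounded.* Fix $B$. Any $B'$ with $\mu(B^*\cap B')>\delta$ is close to $B$, so there are at most $LA/\delta$ such blocks. Now let $B_1,\dots,B_h$ be distinct blocks such that each $Y_i=B\cap B_i^*$ has mass more than $\delta$. By Cauchy–Schwarz,
$$\sum_{i,j}\mu(Y_i\cap Y_j)\ge\frac{(h\delta)^2}A=2h^2\delta'.$$
For fixed $i$, the blocks $B_j$ close to $B_i$ contribute at most $LA$ to this sum, and the others contribute at most $h\delta'$. Hence $h\le LA/\delta'$.

Let $\mathcal N(B)$ be the ball of radius $2M$ around $B$ in $\Gamma$. Partition $B$ into *atoms* according to membership in the blocks of $\mathcal N(B)$. Both $|\mathcal N(B)|$ and the number of atoms of $B$ are at most a constant $C_1=C_1(\epsilon,A)$.

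Fix $t$, and let $W_t$ be the set of blocks containing $t$. We split $W_t$ into three parts.

*(a) Blocks with $t\notin B^*$.* Let $Z$ be the set of points that lie in at least $L\delta'/(2A)$ blocks of $W_t$. Then $\mu(Z)\le2A^2|W_t|/(L\delta')\le\epsilon|W_t|/\lambda$.

A block $B$ of this part is close to $L$ blocks of $W_t$. Their intersections with $B$ have masses summing to at least $L\delta'$, and points outside $Z$ contribute at most $L\delta'/2$ to this sum. So $\mu(B\cap Z)\ge\delta'/2$, and at least $\delta'/4$ remains after removing $t$.

Choose each point of $Z\setminus\{t\}$ independently with probability $1-e^{-\lambda\sigma}$. The expected number chosen is at most $\epsilon|W_t|$, and $B$ is avoided with probability at most $\epsilon$. So $2\epsilon|W_t|$ points suffice to hit this part.

*(b) Blocks with $t\in B^*$ and $\mu(B^*)<\epsilon$.* We use one point for each. On average over $t$ this costs at most $\epsilon|\mathcal F|/z$.

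*(c) The remaining blocks.* Consider the subgraph of $\Gamma$ that they induce. In its components with more than $M$ blocks, choose a maximal set of *centers* at pairwise distance more than $2M$ in this subgraph. The balls of radius $M$ around the centers are disjoint, and each has more than $M$ blocks. So there are at most $\epsilon|W_t|$ centers.

Take the other components as groups and apply Lemma 4 on $X\setminus\{t\}$. Choose one more center in each dropped group. Every block of part (c) is now hit by $R$ or belongs to $\mathcal N(B)$ for a center $B$. Since $\mu(B^*)\ge\epsilon$ and $\sigma$ is small, removing $t$ raises $e^{-\mu(B)}/\mu(B^*)$ by at most $\epsilon$. The expected number of centers is therefore at most
$$2\epsilon|W_t|+\sum_{B:\,t\in B^*}\frac{e^{-\mu(B)}}{\mu(B^*)}.$$

For $B\in W_t$ let $a(B,t)$ be the atom of $B$ containing $t$. Any other point of this atom hits all blocks of $\mathcal N(B)\cap W_t$. We apply the own-subset argument of [7, 8] to atoms. While the atoms of some $k$ remaining centers share a point other than $t$, take that point and remove those centers. This costs $1/k$ for each center removed.

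At most $\ell_t$ centers remain, where $\ell_t$ is the largest size of a subfamily of $W_t$ in which the atoms $a(B,t)$ of any $k$ blocks meet only in $t$. We hit the blocks in their balls one by one, with at most $C_1\ell_t$ points.

A $k$-tuple of pairs (block, atom) whose atoms meet only in $t$ determines $t$. Hence $\sum_t(\ell_t-k)_+^k\le(C_1|\mathcal F|)^k$, and by convexity
$$\mathbf E\,\ell_t\le k+\frac{C_1|\mathcal F|}{|X|^{1/k}}\le k+\frac{C_1|\mathcal F|}{Cz}.$$
For large $C$ we get $C_1\mathbf E\,\ell_t\le\epsilon z+\epsilon|\mathcal F|/z$.

Now add the three parts and average over $t$. Since $\mathbf E|W_t|\le A|\mathcal F|/z$ and $\Pr[t\in B^*]=\mu(B^*)/z$,
$$\mathbf E\,\tau(t)\le(1+2\epsilon)z+\frac1z\sum_{B\in\mathcal F}\left(\frac{e^{-\mu(B)}}k+(5A+2)\epsilon\right).\qquad∎$$

The next theorem gives (3) when $k=\lceil\theta\rceil-1$.

**Theorem 1.** *Fix integers $r\ge2$ and $k\ge1$. If $s\to\infty$ and $n=\omega(s^k+s^{1+1/r})$, then*
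$$Q(n,s,r)\ge(1-o(1))\,k\,c_r\,s^{r+1}.$$

*Proof.* By (5) it suffices to prove this bound for the size $m$ of an $(n,(s,r))$-CFF. We may assume $m\le kc_rs^{r+1}$, so $m=o(\binom nr)$.

For an $r$-set $T$, let $\tau(T)$ be the least number of points outside $T$ that hit all blocks properly containing $T$. If $T$ is not itself a block, then $\tau(T)>s$. So a uniform $T$ has $\mathbf E\,\tau(T)\ge(1-o(1))s$.

Put $z=rs/(r+1)$ and $w_B=z|B|/n$. Fix $\epsilon\in(0,1)$, and choose $A\ge1$ such that $w^re^{-\epsilon w/2}\le\epsilon$ for all $w\ge A$.

Consider first the blocks with $w_B>A$. Choose each point outside $T$ independently with probability $\epsilon z/n$. The probability that $B$ contains $T$ and no chosen point is at most $(w_B/z)^re^{-\epsilon w_B/2}\le\epsilon z^{-r}$. So these blocks cost at most $\epsilon z+\epsilon mz^{-r}$ points on average.

For the other blocks, choose $T$ as a uniform $(r-1)$-set $T'$ together with a uniform point $t$ of $X=[n]\setminus T'$. Apply Lemma 5, with error $\epsilon/A^{r-1}$, to
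$$\mathcal F=\{B\setminus T':\ T'\subseteq B,\ |B|>r,\ w_B\le A\}.$$
Here $w_B-o(1)\le\mu(B\setminus T')\le w_B$. We also have $\Pr[T'\subseteq B]\le(w_B/z)^{r-1}$, and $w^{r-1}e^{-w}\le((r-1)/e)^{r-1}$ for all $w\ge0$. Averaging over $T'$ gives
$$(1-o(1))s\le(1+2\epsilon)z+\frac m{z^r}\left(\frac1k\Big(\frac{r-1}e\Big)^{r-1}+2\epsilon+o(1)\right).$$
Since $\epsilon$ is arbitrary,
$$m\ge(1-o(1))\,k\,(s-z)\,z^r\Big(\frac e{r-1}\Big)^{r-1}=(1-o(1))\,k\,c_r\,s^{r+1}.\qquad∎$$

## 4 The Construction

In this section we remove the logarithm from (1).

Following Kautz and Singleton [14], we regard points as polynomials and hash them by evaluation. The usual next step [18] is to query all $r$-sets of hash values. We instead enclose the image of $T$ in small $\mathbb F_2$-subspaces. By linearity, almost every other point falls in these subspaces no more often than a random point would. This leaves an instance whose size depends only on $r$, and Lemma 1 is cheap on it.

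**Lemma 6.** *Fix an integer $\kappa\ge1$. Let $g,h$ be positive integers with $2^g\ge r^{10}$, $gh\le20r$ and $h2^g\le s$. Let $n\le s^{\kappa+3/4}$ points be colored with $h$ colors. Call an $r$-set balanced if it has at most $g$ points of each color. Then there is a family of*
$$O\big(g\,2^g\,(4g+4)^h\big)\cdot s\left(\frac{e\kappa s}r\right)^r$$
*blocks that $s$-isolates every balanced $r$-set. The implied constant depends only on $\kappa$.*

*Proof.* Choose a power of two $q$ such that $d_0:=\kappa s2^g/q$ lies in $(r^2/2,r^2]$. Then $q\ge\kappa sr^8$ and $n2^g\le q^{\kappa+3/4}$. Let $\mathcal V$ be the space of polynomials over $\mathbb F_q$ of degree at most $\kappa$. All subspaces in this proof are over $\mathbb F_2$.

We identify the points with a subspace-evasive subset of $\mathcal V$, as in [17]. A random $n$-subset has at least $a$ points in a given $g$-dimensional subspace with probability at most $(n2^g/q^{\kappa+1})^a\le q^{-a/4}$. There are at most $q^{2\kappa g}$ such subspaces. So we may assume that each contains at most $8\kappa g$ points.

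Fix subspaces $E_0,\dots,E_g$ of $\mathbb F_q$ with $\dim E_a=a$. A *frame* is a tuple $(V_1,\dots,V_h)$ of $g$-dimensional subspaces of $\mathbb F_q$ such that $V_j\supseteq E_{g-r_j}$ for some integers $0\le r_j\le g$ with sum $r$. Given $r_j$, the number of choices for $V_j$ is a Gaussian binomial coefficient, and it is at most $4(q/2^g)^{r_j}$. So there are at most $(4g+4)^h(q/2^g)^r$ frames.

Put $d=\lfloor d_0/(1-1/r)+8\kappa gh\rfloor$. The family is defined in Figure 1.

> **Construction**
>
> 1. For each frame $(V_1,\dots,V_h)$, let $Y=\{(j,y):j\in[h],\ y\in V_j\}$.
> 2. By Lemma 1, take a family $\mathcal Y$ on $Y$ that $d$-isolates every set of at most $r$ elements.
> 3. For $\alpha\in\mathbb F_q$, let $\phi_\alpha(x)=(\mathrm{color}(x),x(\alpha))$.
> 4. For each frame, each $Y'\in\mathcal Y$ and each $\alpha$, output the block $\phi_\alpha^{-1}(Y')$.

*Figure 1: The blocks for balanced sets.*

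Let $T$ be balanced, with $r_j$ points of color $j$. Let $S$ be disjoint from $T$ with $|S|\le s$. Choose a $g$-dimensional subspace $U_j\subseteq\mathcal V$ that contains the points of $T$ of color $j$ and the constant polynomials in $E_{g-r_j}$.

Call $\alpha$ *good* if evaluation at $\alpha$ is injective on every $U_j$, and $x(\alpha)\ne t(\alpha)$ for all $x\in S$ and $t\in T$. A nonzero polynomial in $\mathcal V$ has at most $\kappa$ roots. So at most $\kappa(h2^g+rs)\le q/r$ values are not good. For good $\alpha$, the images $U_j(\alpha)$ form a frame. Its set $Y$ contains $\phi_\alpha(T)$, and $\phi_\alpha(T)$ is disjoint from $\phi_\alpha(S)$.

At most $8\kappa gh$ points of $S$ lie in $\bigcup_jU_j$. Any other point $x\in S$, of color $j$, has $x(\alpha)\in U_j(\alpha)$ for at most $\kappa2^g$ values of $\alpha$. By averaging, some good $\alpha$ maps at most
$$\frac{\kappa2^gs}{(1-1/r)q}+8\kappa gh$$
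points of $S$ into $Y$, and hence at most $d$ points. Then some $Y'\in\mathcal Y$ contains $\phi_\alpha(T)$ and avoids $\phi_\alpha(S)$. Its block contains $T$ and avoids $S$.

Since $d_0>r^2/2$, we have $d+r=(1+O(1/r))d_0$. So $|\mathcal Y|=O(g\,d_0\,(ed_0/r)^r)$. Multiply by $q$ and by the number of frames, and use $qd_0=\kappa s2^g$. ∎

**Theorem 2.** *Let $2\le r\le s$.*

1. *If $n\le s^\kappa$ for a fixed integer $\kappa$, then $N(n,(s,r))\le2^{O(r)}\,s\binom{s+r}r$.*
2. *If $n\le s^{7/5}$, then $N(n,(s,r))\le2^{O(\sqrt{r\log r})}\,s\binom{s+r}r$.*

*The same bounds hold for $Q(n,s,r)$.*

*Proof.* If $s$ is bounded or $r\ge(\log\log s)^2$, then $\ln(n+1)=O(2^{\sqrt r})$, and Lemma 1 gives both claims. So assume that $s$ is large and $r<(\log\log s)^2$. In particular $2^r=s^{o(1)}$. Note also that $(es/r)^r=O(\sqrt r)\binom{s+r}r$.

For claim 1, apply Lemma 6 with $h=1$ and $g=10r$. Every $r$-set is then balanced.

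For claim 2, put $g=\lceil10\sqrt{r\log r}\,\rceil$ and $h=\lceil6r/g\rceil$. Then $2^g\ge r^{10}$, $gh\le20r$, $h\le r$, and $g2^g(4g+4)^h=2^{O(\sqrt{r\log r})}$. By Chernoff's bound, a random coloring leaves a given $r$-set unbalanced with probability at most $h2^{-g}\le1/(12r)$.

To handle all $r$-sets, we use a separate coloring in each hyperplane of a finite geometry. Let $p$ be a power of two in $[s^{0.45},2s^{0.45}]$. Give each point $x$ an independent uniform vector $v_x\in\mathbb F_p^{r+2}$. Subspaces are now over $\mathbb F_p$, and we say that a subspace contains $x$ if it contains $v_x$. There are at most $2p^{r+1}$ hyperplanes through the origin. Give each of them an independent uniform $h$-coloring of $[n]$. We require the following.

- Every hyperplane contains at most $6s^{0.95}$ points.
- Every $r$-dimensional subspace contains at most $6s^{0.5}$ points.
- For every $r$-set $T$ and every $r$-dimensional subspace $U$, the set $T$ is unbalanced in the colorings of at most $(p+1)/(2r)$ of the $p+1$ hyperplanes through $U$.

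These are $s^{O(r)}$ conditions. By Chernoff's bound, each fails with probability $2^{-s^{\Omega(1)}}$. So we can satisfy them all.

Put $s'=\lceil(1+1/r)s/p+6s^{0.5}\rceil=(1+O(1/r))s/p$. For large $s$ we have $6s^{0.95}\le(s')^{7/4}$ and $h2^g\le s'$. Apply Lemma 6 to the points of each hyperplane, with its coloring, with $\kappa=1$ and with $s'$ in place of $s$. The total number of blocks is at most
$$2p^{r+1}\cdot2^{O(\sqrt{r\log r})}\,s'\left(\frac{es'}r\right)^r=2^{O(\sqrt{r\log r})}\,s\left(\frac{es}r\right)^r.$$

Given $T$ and $S$, choose an $r$-dimensional subspace $U$ containing $T$. Each point of $S$ outside $U$ lies in exactly one hyperplane through $U$. The set $T$ is balanced in at least $(1-1/(2r))(p+1)$ of these hyperplanes, so one of those contains at most $s'$ points of $S$. Its family has a block that contains $T$ and avoids $S$.

The bounds for $Q$ follow from (5). ∎

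## 5 The Threshold

In this section we prove (4) and find when querying all $r$-sets is optimal. We need a lower bound that holds for all parameters. It combines Engel's double counting [6] with the separate treatment of blocks of size $r$ in [2, 3].

**Lemma 7.** *For all $2\le r\le s$ and $n\ge s+r$,*
$$Q(n,s,r)\ge\min\left\{\binom nr,\ \frac s{8r}\binom{s+r}r\right\}.$$

*Proof.* Take an $(n,(s-1,r))$-CFF. Let $u$ be the number of $r$-sets that are not blocks, and let $m$ be the number of blocks of size more than $r$. Put $j=\lfloor s/r\rfloor\ge s/(2r)$.

Let $T$ be an $r$-set that is not a block, and let $S$ be a set of $s-j$ other points. At least $j$ blocks contain $T$ and avoid $S$. Otherwise we could add to $S$ a point outside $T$ from each of them, and $T$ would not be $(s-1)$-isolated.

A block $B$ serves $\binom{|B|}r\binom{n-|B|}{s-j}\le\binom n{s+r-j}$ pairs $(T,S)$. Hence
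$$m\ge uj\binom{n-r}{s-j}\Big/\binom n{s+r-j}=\frac u{\binom nr}\cdot j\binom{s+r-j}r.$$
Also $\binom{s+r-j}r\ge(1-1/r)^r\binom{s+r}r\ge\frac14\binom{s+r}r$. The family has at least $\binom nr-u+m$ blocks, which is at least a convex combination of the two terms in the minimum. Now apply (5). ∎

Lemma 7, Theorem 2 and (5) give (4). They also give the threshold.

**Theorem 3.** *Fix $\epsilon\in(0,1)$, and let $r\to\infty$ with $r=o(s)$. Then eventually:*

1. *If $s+r\le n\le(1-\epsilon)s^{1+1/r}$, then $Q(n,s,r)=\binom nr$.*
2. *If $n\ge(1+\epsilon)s^{1+1/r}$, then $Q(n,s,r)<\binom nr$.*

*Proof.* In the first case, for large $r$,
$$\binom nr\le(1-\epsilon)^r\,\frac{s^{r+1}}{r!}\le\frac s{8r}\binom{s+r}r.$$
So Lemma 7 and (5) give equality.

For the second case let $n_0=\lceil(1+\epsilon)s^{1+1/r}\rceil$. Eventually $s+r\le n_0\le s^{7/5}$, and
$$\frac{\binom{n_0}r}{s\binom{s+r}r}\ge\frac1s\left(\frac{n_0}{s+r}\right)^r\ge(1+\epsilon/2)^r.$$
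This exceeds $2^{O(\sqrt{r\log r})}$, so Theorem 2 gives $N(n_0,(s,r))<\binom{n_0}r$.

A CFF on $n$ points extends to $n+1$ points by adding the $\binom n{r-1}$ sets of size $r$ that contain the new point. Hence $N(n,(s,r))<\binom nr$ for all $n\ge n_0$, and (5) completes the proof. ∎

## References

1. H. Abasi, N. H. Bshouty, H. Mazzawi. Non-adaptive learning a hidden hipergraph. arXiv:1502.04137, 2015.
2. A. Z. Abdi, N. H. Bshouty. Lower bounds for cover-free families. *Electron. J. Combin.* 23(2), P2.45, 2016.
3. N. Alon, V. Asodi. Learning a hidden subgraph. *SIAM J. Discrete Math.* 18(4), 697–712, 2005.
4. D.-Z. Du, F. K. Hwang. *Pooling Designs and Nonadaptive Group Testing.* World Scientific, 2006.
5. A. G. D'yachkov, I. V. Vorobyev, N. A. Polyanskii, V. Yu. Shchukin. Bounds on the rate of disjunctive codes. *Probl. Inf. Transm.* 50(1), 27–56, 2014. See also arXiv:1601.06705, equation (4).
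6. K. Engel. Interval packing and covering in the Boolean lattice. *Combin. Probab. Comput.* 5, 373–384, 1996.
7. P. Erdős, P. Frankl, Z. Füredi. Families of finite sets in which no set is covered by the union of $r$ others. *Israel J. Math.* 51, 79–89, 1985.
8. Z. Füredi. On $r$-cover-free families. *J. Combin. Theory Ser. A* 73, 172–173, 1996.
9. H. Gao, F. K. Hwang, M. T. Thai, W. Wu, T. Znati. Construction of $d(H)$-disjunct matrix for group testing in hypergraphs. *J. Comb. Optim.* 12, 297–301, 2006.
10. Y. Hu, L. Zhang. A proof of the strong Erdős–Frankl–Füredi cover-free conjecture. arXiv:2610.24442, 2026.
11. X. Huang, H. Liu. The asymptotic Erdős–Frankl–Füredi cover-free conjecture. arXiv:2610.22021, 2026.
12. J. Kahn. A linear programming perspective on the Frankl–Rödl–Pippenger theorem. *Random Structures Algorithms* 8, 149–157, 1996.
13. J. Kahn, P. M. Kayll. Fractional v. integral covers in hypergraphs of bounded edge size. *J. Combin. Theory Ser. A* 78, 199–235, 1997.
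14. W. H. Kautz, R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inform. Theory* 10, 363–377, 1964.
15. V. S. Lebedev. Asymptotic upper bound for the rate of $(w,r)$ cover-free codes. *Probl. Inf. Transm.* 39(4), 317–323, 2003.
16. C. J. Mitchell, F. C. Piper. Key storage in secure networks. *Discrete Appl. Math.* 21, 215–228, 1988.
17. P. Pudlák, V. Rödl. Pseudorandom sets and explicit constructions of Ramsey graphs. *Quaderni di Matematica* 13, 327–346, 2004.
18. D. R. Stinson, T. van Trung, R. Wei. Secure frameproof codes, key distribution patterns, group testing algorithms and related structures. *J. Statist. Plann. Inference* 86, 595–617, 2000.
19. D. R. Stinson, R. Wei, L. Zhu. Some new bounds for cover-free families. *J. Combin. Theory Ser. A* 90, 224–234, 2000.
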